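# Iterated Gradient Weights Compete with the Best Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient Weighting (GW) builds a metric for a nonparametric regressor from the derivatives of a first estimate. It was proposed as a cheap substitute for metric learning, a non-convex search over all Mahalanobis metrics. We show that, once iterated, it is nearly as good as that search. For every square-integrable regression function, and every input distribution with a Gaussian component, a multi-pass version of GW converges from any start to a unique metric. Given any competing metric, a suitable scale parameter makes this limit at most twice as fine in every direction. Its bias is then larger by at most a multiple of the competitor's effective dimension. No smoothness, sparsity or index structure is assumed.

We then derive polynomial-time estimators whose risk is within logarithmic factors of the best bias–variance tradeoff over all metrics. For Gaussian inputs, learning the metric adds only a term polynomial in the dimension. This holds for every bounded function when inputs can be sampled in correlated pairs. With i.i.d. data it holds when shrinking the bandwidth by a fixed factor halves the bias. In fixed dimension the method also handles unknown input densities and anisotropic smoothness of any order along unknown axes.

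**Keywords:** Nonparametric regression, feature weighting, metric learning, gradient outer product, oracle inequalities.

## 1. Introduction

A distance-based regressor estimates $f(x)=\mathbb E[Y\mid X=x]$ by averaging the labels of points near $x\in\mathbb R^d$. It does best under a metric that is fine in the directions where $f$ changes quickly and coarse in the others. One can look for the best Mahalanobis metric by cross-validation, but this is a non-convex problem in about $d^2/2$ parameters.

Kpotufe, Boularias, Schultz and Kim (2016) proposed to skip the search. Their method, Gradient Weighting (GW), estimates $f$ once, weights each coordinate by the average size of the estimated partial derivative, and estimates $f$ again. They argued that this helps even when every coordinate is relevant, and presented it as giving up some of the accuracy of metric learning in return for speed. They closed by asking how convergence could be detected if the procedure were repeated, and which power of the gradient norms should be used.

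We answer both questions for an $L_2$, multi-scale version of GW, and show that little accuracy has to be given up. Our comparison is made function by function, against the best metric for the $f$ at hand.

### 1.1 Iterated GW for distance-based methods

A weight matrix $W\succeq0$ defines the squared distance $(x-x')^\top(I+W)(x-x')$ and the bandwidth matrix $S=(I+W)^{-1}$. Its *bias* $B(S)$ is the average variance of $f$ over a neighborhood of shape $S$. Its *volume* $N(W)=\det(I+W)^{1/2}$ measures how many such neighborhoods the sample must fill. The usual risk bound for local averaging has the form $B(S)+N(W)/n$.

Let $G(S)$ be the expected gradient outer product of $f$ after kernel smoothing, averaged over the bandwidths $\theta S$, $0<\theta\le1$. For a scale parameter $\tau>0$, iterated GW is
$$W_{t+1}=G(S_t)/\tau. \tag{1}$$
We prove three results.

- **Convergence and optimality (Theorem 5).** The iteration converges from every start to a unique $W_\tau$. *Every* competitor $W^*$ with bias at most $\tau/2$ satisfies $I+W_\tau\preceq2(I+W^*)$. The bias of $W_\tau$ is at most $\tau$ times one plus the effective dimension of $W^*$. It is safe to stop at the first pass that fails to double $\det(I+W_t)$.
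- **High dimension (Theorem 9).** For Gaussian inputs, $O(\log n)$ estimated passes attain $\inf_W\{B(S)+N(W)/n\}$, up to a factor $\log^3n$ and an additive term polynomial in $d$. Paired inputs need no condition on $f$ beyond boundedness. I.i.d. inputs need a bias-halving condition.
- **Fixed dimension (Theorem 13).** Under a similar condition and an unknown input density, the method competes with kernels of every order in $O(n^3)$ time.

### 1.2 Related Work

Oracle inequalities against all bandwidth matrices, or all orientations, are known for methods that search globally. Examples are cross-validation (Conn and Li, 2019) and the selection rule of Goldenshluger and Lepski (2009). They give no efficient way to carry out the search.

Iterating gradient outer products is an old idea for index models, where $f$ depends on a few linear forms (Hristache et al., 2001; Xia et al., 2002). Trivedi et al. (2014) used the outer product as a metric, and Recursive Feature Machines iterate it (Radhakrishnan et al., 2024). Guarantees for these machines concern linear models (Cheng et al., 2026) or sparse and index models (Zhu et al., 2025, 2026). Robust learners for index models find a subspace from the gradients of smoothed labels (Diakonikolas et al., 2024) or of local polynomial fits (Diakonikolas et al., 2025). Our two gradient estimators are relatives of theirs. All these results compare with a structured class, rather than with the best metric for an arbitrary function.

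The closest work is that of Kokot et al. (2026). They derive a recursion like (1) as a greedy relaxation of a non-convex tradeoff between bias and volume. Their main analysis is local to one point. It assumes four bounded derivatives and a small initial bandwidth, and yields rates in two specific models. To our knowledge, no gradient iteration was previously known to converge globally to a near-optimal metric for every function.

Several of our tools are borrowed. The fixed-point argument resembles those for M-estimators of scatter (Maronna, 1976) and Lewis weights (Cohen and Peng, 2015). The martingale behind Lemma 3 is that of stochastic localization (Eldan, 2013). Determinant potentials are standard in rescaling algorithms (e.g. Dunagan and Vempala, 2004). The halving condition is a matrix form of the polished-tail condition of Szabó et al. (2015), and the genericity argument in Corollary 14 follows Giné and Nickl (2010).

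### 1.3 Paper Outline

Section 2 analyzes the exact iteration. Section 3 gives a version that runs on data, and Section 4 bounds its risk in high dimension. Section 5 treats unknown densities and higher smoothness. Section 6 discusses the choice of power and the limits of the results.

## 2. Theoretical Justification of Iterated GW

Throughout, $Z,Z',\dots$ are independent standard Gaussian vectors and $\|f\|^2=\mathbb Ef(X)^2$. The matrices $S,S^*,S_t$ are the bandwidths of $W,W^*,W_t$. Proofs not given in the text are in the appendices.

**Assumption 2.1** *$X=X_0+Z$, where $X_0$ is independent of $Z$ and has an arbitrary law, and $\|f\|<\infty$.*

After a linear change of variables, this covers any distribution convolved with a nondegenerate Gaussian, such as noisy data around a manifold. The Gaussian component sets the largest bandwidth considered.

**Definition 1** *For $0\prec S\preceq I$ let $U_S=X_0+(I-S)^{1/2}Z'$, so that $U_S+S^{1/2}Z$ has the law of $X$. Let $f_S(u)=\mathbb Ef(u+S^{1/2}Z)$, and define*
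$$B(S)=\mathbb E\operatorname{Var}\big(f(U_S+S^{1/2}Z)\mid U_S\big),$$
$$\Omega(S)=\mathbb E\,\nabla f_S(U_S)\nabla f_S(U_S)^\top,\qquad G(S)=\int_0^1\Omega(\theta S)\,d\theta.$$
*The effective dimension of $W$ is $\dim W=\operatorname{tr}(WS)$.*

We write $B_g$ for the bias of another function $g$. Note that $\dim W\le\min\{\operatorname{rank}W,\,2\log N(W)\}$.

### 2.1 Rough intuition: the smooth case

Let $G_0=\mathbb E\nabla f\nabla f^\top$. The Gaussian Poincaré inequality gives $B(S)\le\operatorname{tr}(SG_0)$. Thus $B$ is at most the squared Lipschitz constant of $f$ in the new metric, which is the bias bound used by Kpotufe et al. If the inequality were tight, minimizing the bias at a given large volume would give $W\propto G_0$, and one pass with exact gradients would suffice.

In general $G_0$ is the wrong target. Take $X=Z$ and
$$f(x)=\sin x_1+\omega^{-1}\sum_{i\ge2}\sin(\omega x_i),$$
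with $\omega$ large. All partial derivatives have comparable norms, yet a good metric ignores every coordinate but the first. Gradients must be measured at the resolution of the metric being sought. This leads to the fixed-point equation behind (1).

### 2.2 The general case

Write $U=U_S$ and $f_U(z)=f(U+S^{1/2}z)$. Let $h_\alpha$ be the orthonormal Hermite polynomials and $f_U[\alpha]$ the coefficients of $f_U$. Put $e_j(S)=\mathbb E\sum_{|\alpha|=j}f_U[\alpha]^2$.

**Lemma 2 (Change of bandwidth)** *Let $0\prec D\preceq I$ have eigenvalues $D_i$, and take Hermite coefficients in an eigenbasis of $D$. Then*
$$B(S^{1/2}DS^{1/2})=\mathbb E\sum_\alpha\Big(1-\prod_i(1-D_i)^{\alpha_i}\Big)f_U[\alpha]^2. \tag{2}$$
*For $0<\theta\le1$,*
$$B(\theta S)=\sum_{j\ge1}\big(1-(1-\theta)^j\big)e_j(S)=\int_0^\theta\operatorname{tr}\big(S\,\Omega(sS)\big)\,ds. \tag{3}$$
*In particular, $B$ is nondecreasing in $S$, $B(\theta S)\ge\theta B(S)$, and $B(\theta S)\to0$ as $\theta\to0$.*

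The next lemma is the center of the argument. A single gradient matrix gives the exact bias of the current metric, and also a lower bound on the bias of every finer metric.

**Lemma 3 (Gradients bound the bias)** *We have $\operatorname{tr}(SG(S))=B(S)$. If $S'\preceq\lambda S$ with $\lambda\ge1$, then*
$$G(S)\preceq\lambda G(S'),\qquad\text{and hence}\qquad\operatorname{tr}(S'G(S))\le\lambda B(S').$$

**Proof** The identity is (3) at $\theta=1$. Suppose first that $S'\preceq S$, and couple $U_{S'}=U_S+(S-S')^{1/2}Z''$. Since $f_S$ is the convolution of $f_{S'}$ with $\mathcal N(0,S-S')$,
$$\nabla f_S(U_S)=\mathbb E[\nabla f_{S'}(U_{S'})\mid X_0,U_S].$$
This is immediate for polynomials. It extends by density, conditionally on $X_0$, because $\nabla f_S(u)=S^{-1/2}\mathbb E[Zf(u+S^{1/2}Z)]$ defines a bounded map on $L_2$. Jensen's inequality gives $\Omega(S)\preceq\Omega(S')$, so $G(S)\preceq G(S')$. For general $\lambda$,
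$$G(S)\preceq G(S'/\lambda)=\lambda\int_0^{1/\lambda}\Omega(\theta S')\,d\theta\preceq\lambda G(S').\qquad\blacksquare$$

We compare two metrics through one linear inequality.

**Lemma 4** *If $\operatorname{tr}(S^*W)\le1$, then*
$$I+W\preceq2(I+W^*),\qquad N(W)^2\le e\,N(W^*)^2,\qquad\dim W\le1+\dim W^*.$$

**Proof** Let $M^*=I+W^*$. The hypothesis gives $W\preceq M^*$, so $I+W\preceq M^*+W\preceq2M^*$. Next, $\det(M^*+W)\le e^{\operatorname{tr}(S^*W)}\det M^*$. Finally $S\succeq(M^*+W)^{-1}\succeq S^*-S^*WS^*$. Take traces, using $\dim W=d-\operatorname{tr}S$ and $(S^*)^2\preceq S^*$. ■

**Theorem 5 (Convergence and optimality)** *Under Assumption 2.1, the following hold for every $\tau>0$.*

1. *Iteration (1) has a unique fixed point $W_\tau$, and converges to it at a linear rate from every $W_0\succeq0$. Moreover $B(S_\tau)=\tau\dim W_\tau$.*
2. *Every $W^*\succeq0$ with $B(S^*)\le\tau/2$ satisfies*
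$$I+W_\tau\preceq2(I+W^*),\qquad N(W_\tau)\le\sqrt e\,N(W^*),\qquad B(S_\tau)\le(1+\dim W^*)\,\tau.$$
3. *Start at $W_0=0$ and stop at the first $t$ with $\det(I+W_{t+1})\le2\det(I+W_t)$. For every $W^*$ as in part 2, we have $t\le\log_2(eN(W^*)^2)$, and $W_t$ satisfies the same bounds with $2+\dim W^*$ in place of $1+\dim W^*$.*

**Proof** By Lemma 3, the map in (1) is monotone and continuous in $W$. The iterates from $W_0=0$ therefore increase.

Let $B(S^*)\le\tau/2$; such a $W^*$ exists by Lemma 2. We claim that $\operatorname{tr}(S^*W_t)\le1$ for all $t$. This is true at $t=0$. If it is true at $t$, then $S^*\preceq2S_t$ by Lemma 4, and Lemma 3 gives
$$\operatorname{tr}(S^*W_{t+1})=\operatorname{tr}(S^*G(S_t))/\tau\le2B(S^*)/\tau\le1.$$
So the iterates are bounded. They converge to a fixed point $W_\tau$, which satisfies $\operatorname{tr}(S^*W_\tau)\le1$ for every such $W^*$. Multiplying $\tau W_\tau=G(S_\tau)$ by $S_\tau$ and taking traces gives $B(S_\tau)=\tau\dim W_\tau$. Lemma 4 now proves part 2.

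For an arbitrary start, let $M=I+W_\tau$ and $c=1/\|M\|_{\rm op}$, so that $I\succeq cM$. Suppose that $aM\preceq I+W_t\preceq bM$ with $0<a\le1\le b$. Lemma 3 gives $aW_\tau\preceq W_{t+1}\preceq bW_\tau$, and therefore
$$\big(a+c(1-a)\big)M\preceq I+W_{t+1}\preceq\big(b-c(b-1)\big)M.$$
Thus $1-a$ and $b-1$ shrink by a factor $1-c$ at each pass. This proves convergence and uniqueness.

For part 3, $2^t\le\det(I+W_t)\le eN(W^*)^2$. Since $1+\operatorname{tr}A\le\det(I+A)$ for $A\succeq0$, the stopping rule gives $\operatorname{tr}(S_t(W_{t+1}-W_t))\le1$. Hence $B(S_t)=\tau\operatorname{tr}(S_tW_{t+1})\le\tau(1+\dim W_t)$, and Lemma 4 applies. ■

Taking $\tau=2B(S^*)$ shows that the one-parameter family $\{W_\tau\}$ solves the metric-learning problem up to a logarithmic factor:
$$\inf_\tau\Big\{B(S_\tau)+\frac{N(W_\tau)}n\Big\}\le2\big(1+\min\{d,2\log n\}\big)\inf_{N(W)\le n}\Big\{B(S)+\frac{N(W)}n\Big\}.$$
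The comparison is not tied to volume. A ball of radius $\sqrt2$ for $W_\tau$ contains the concentric unit ball for $W^*$. So at that radius, no set has a larger covering number under $W_\tau$ than it has at radius 1 under $W^*$.

### 2.3 The case of diagonal weights

Replacing $G$ by its diagonal gives coordinate weights $W_{ii}=\tau^{-1}\int_0^1\mathbb E(\partial_if_{\theta S})^2\,d\theta$, as in the original GW. Taking the diagonal preserves the order $\preceq$, and preserves $\operatorname{tr}(SG)$ when $S$ is diagonal. Theorem 5 therefore holds for this iteration against all diagonal competitors, with the same proof.

## 3. Estimating the Weights

Estimated gradients are not monotone in $W$, and the right $\tau$ is unknown. A damped, normalized update deals with both problems. Given an estimated gradient matrix $G_t\succeq0$, starting from $W_0=0$, set
$$W_{t+1}=(1-\eta_t)W_t+\frac{3\,G_t}{\operatorname{tr}(S_tG_t)},\qquad\eta_t=\frac1{2(1+\dim W_t)}. \tag{4}$$
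The passes end if $G_t=0$.

**Lemma 6 (Some pass matches any competitor)** *Let the matrices $G_t\succeq0$ be arbitrary. For every $W^*\succeq0$ there is $t\le\log_2(eN(W^*)^2)$ such that $\operatorname{tr}(S^*W_s)\le1$ for all $s\le t$, and*
$$\operatorname{tr}(S_tG_t)\le6(2+\dim W^*)\operatorname{tr}(S^*G_t). \tag{5}$$

**Proof** Each update at least doubles $\det(I+W_t)$. Indeed, $M'=I+(1-\eta_t)W_t$ satisfies
$$\det M'\ge(1-\eta_t\dim W_t)\det(I+W_t)\ge\tfrac12\det(I+W_t).$$
Since $M'^{-1}\succeq S_t$, adding the last term of (4) multiplies $\det M'$ by at least 4.

Suppose that $\operatorname{tr}(S^*W_t)\le1$ and that (5) fails. By Lemma 4, $3\operatorname{tr}(S^*G_t)/\operatorname{tr}(S_tG_t)\le\eta_t$, so $\operatorname{tr}(S^*W_{t+1})\le1$. This inequality therefore persists up to the first $t$ at which (5) holds. While it persists, $2^t\le eN(W^*)^2$ by Lemma 4. ■

In the rest of this section and in Section 4, $X\sim\mathcal N(0,I)$, $Y\in[0,1]$, $n\ge3$ and $0<\delta<1$.

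We run the passes $t=0,\dots,T$, where $T=\lceil\log_2(en^2)\rceil$. One third of the sample is divided among them, so each pass has $2n_0\asymp n/\log n$ fresh labels. The second third is used to fit a regressor for each $W_t$. The last third selects the one with least squared error, denoted $\hat f$. By Bernstein's inequality (see Györfi et al., 2002, Chapter 7), with probability $1-\delta/3$,
$$\|\hat f-f\|^2\le3\min_t\|\hat f_t-f\|^2+C\log(T/\delta)/n. \tag{6}$$

**The regressor.** Call an eigenvector of $W$ *active* if its eigenvalue exceeds 1. Let $\bar S$ be $S$ with its inactive eigenvalues raised to 1, so that $S\preceq\bar S\preceq2S$. Work in this eigenbasis, write $s_i$ for the eigenvalues of $\bar S$, and put
$$r=\sqrt{2\log n},\qquad J(W)=\prod_{i\text{ active}}3r\,s_i^{-1/2}.$$
On each active axis, cut $[-r,r]$ into $\lceil2rs_i^{-1/2}\rceil$ equal intervals. This gives at most $J(W)$ cells, and the rest of $\mathbb R^d$ is one more cell. The regressor $\hat f_t$ averages the labels in each cell of $W_t$, and is 0 on empty cells.

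**Gradients from paired inputs.** Suppose the inputs used in the passes can be chosen. Draw $\theta$ log-uniformly from $[n^{-2},1]$ and $U\sim\mathcal N(0,I-\theta S)$. Observe independent labels $Y,Y'$ at $U+(\theta S)^{1/2}Z$ and $U+(\theta S)^{1/2}Z'$. Both inputs have the law of $X$. Average $2\log n\cdot YY'ZZ'^\top$ over $n_0$ pairs, and let $\tilde\Gamma$ be the nearest positive semidefinite matrix in Frobenius norm. The pass returns $S^{-1/2}\tilde\Gamma S^{-1/2}$.

**Gradients from i.i.d. inputs.** Fix a degree $m$. Let $U\sim\mathcal N(0,I-\bar S)$ and $Q=\{u:|u_i|\le r\sqrt{1-s_i}\ \forall i\}$. Let $\ell(\cdot,u)$ be the density of $\mathcal N(u,\bar S)$ with respect to $\mathcal N(0,I)$. Half of the batch gives the kernel-weighted local polynomial
$$\hat p_u(z)=\sum_{|\alpha|\le m}\Big(\frac1{n_0}\sum_jY_j\,\ell(X_j,u)\,h_\alpha\big(\bar S^{-1/2}(X_j-u)\big)\Big)h_\alpha(z),$$
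and the other half gives $\hat p'_u$. Let $\hat\Gamma$ be the symmetric part of $\mathbb E_{U,Z}[\mathbf 1_Q(U)\nabla\hat p_U(Z)\nabla\hat p'_U(Z)^\top]$. Let $\tilde\Gamma$ be the positive part of $\hat\Gamma+\rho I$, where
$$\rho=C_m\frac{(J(W)+d^{m+3})\log^2n}{d\,n\,\delta}$$
and $C_m$ is large enough. The pass returns $\bar S^{-1/2}\tilde\Gamma\bar S^{-1/2}$.

Each entry of $\hat\Gamma$ is a sum of $\operatorname{poly}(n,d^m)$ products of one-dimensional Gaussian integrals. Treating these integrals and eigendecompositions as standard numerical operations, the two procedures run in time $\operatorname{poly}(n,d)$ and $\operatorname{poly}(n,d^m)$ respectively.

## 4. Oracle Inequalities in High Dimension

### 4.1 Theoretical setup

Our benchmark is the best tradeoff over all metrics,
$$R_n(f)=\inf_{W\succeq0}\big\{B(S)+N(W)/n\big\}.$$
An i.i.d. sample shows $f$ only slightly beyond the current resolution. We need a fixed share of the bias to be visible there.

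**Definition 7 (Halving)** *For $\Lambda\ge1$, $\mathcal H_\Lambda$ is the set of $g\in L_2$ with $B_g(S/\Lambda)\le B_g(S)/2$ for all $0\prec S\preceq I$.*

**Lemma 8** *(a) If $g$ has two square-integrable derivatives and $\mathbb E(\nabla^2g)^2\preceq K\,\mathbb E\nabla g\nabla g^\top$, then $g\in\mathcal H_{2+2K}$.*

*(b) Let $g(x)=g_0(Ax)$, where $A$ has $k\le d$ orthonormal rows and $g_0$ has a square-integrable gradient. Then $g\in\mathcal H_\Lambda$ for some $\Lambda$ depending only on $g_0$.*

For example, $\sum_ia_i\sin(v_i^\top x)$ satisfies (a) with $K=3$, for every orthonormal basis $(v_i)$ and all coefficients $a_i$. Here every direction may matter, each to a different degree, as in the setting of Kpotufe et al.

### 4.2 Main theorem

**Theorem 9** *Let $X\sim\mathcal N(0,I_d)$ and $Y\in[0,1]$, with $f$ otherwise arbitrary. Each of the following holds with probability at least $1-\delta$.*

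*(a) With paired inputs,*
$$\|\hat f-f\|^2\le\frac{C\log^3n}\delta\Big(R_n(f)+\frac{d^{3/2}}{\sqrt n}\Big).$$

*(b) With i.i.d. inputs and $m=\lceil2\Lambda\rceil$,*
$$\|\hat f-f\|^2\le C\inf_{g\in\mathcal H_\Lambda}\|f-g\|^2+\frac{C_m\log^3n}\delta\Big(R_n(f)+\frac{d^{m+3}}n\Big).$$

*Here $C$ is universal and $C_m$ depends only on $m$.*

No pass estimates $f$ at a fine resolution in all $d$ directions unless a good metric does so too. This is why the bounds contain no term like $1/(nh^d)$, which appears in the analysis of one-pass GW.

**Remark 4.1** *Some condition on $f$ is needed in (b). Song et al. (2021) show that, if worst-case lattice problems are hard for quantum algorithms, then $\cos(2\pi\gamma\,v^\top x)$ with $|v|=1$ and $\gamma=2\sqrt d$ cannot be learned in polynomial time from i.i.d. Gaussian inputs with inverse-polynomial label noise. Yet this function has a rank-one metric of volume $O(\sqrt d)$ whose bias is below any given constant.*

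### 4.3 Proof of Theorem 9

Fix $W^\circ$ attaining $R_n(f)$ within a factor 2. We may assume that $N(W^\circ)\le n$ and $n_0\ge1$, since otherwise the bounds are trivial. We first coarsen $W^\circ$ to absorb the factors $r$ in $J$.

**Lemma 10** *There is $W^*$ with $N(W^*)\le n$, $\operatorname{rank}W^*\le\log n$ and $B(S^*)\le36\log n\cdot B(S^\circ)$, such that every $W$ with $I+W\preceq2(I+W^*)$ has at most $\log n$ active directions and $J(W)\le N(W^\circ)$.*

**Proof** Let $a=36\log n=18r^2$. Obtain $I+W^*$ from $I+W^\circ$ by replacing each eigenvalue $\mu_i$ with $\max(1,\mu_i/a)$. Then $S^*/a\preceq S^\circ$, so $B(S^*)\le aB(S^\circ)$ by Lemma 2. Also $a^{\operatorname{rank}W^*}\le n^2$, which bounds the rank.

Order the eigenvalues of $I+W$ and $I+W^\circ$ alike. By Weyl's inequality, an active eigenvalue $s_i^{-1}>2$ of $I+W$ requires $\mu_i>a$ and $s_i^{-1}\le2\mu_i/a$. Hence $3rs_i^{-1/2}\le\sqrt{\mu_i}$. ■

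The next two lemmas control the regressor and the gradient estimates.

**Lemma 11 (Regressor)** *Suppose $W$ has $k$ active directions. With probability $1-\delta/3$, its regressor has squared $L_2$ error at most $4B(\bar S)+k/n+CJ(W)/(n\delta)$.*

**Lemma 12 (Gradient estimates)** *With probability $1-\delta/3$, the following holds at every pass.*

*(a) For paired inputs, let $\Gamma=S^{1/2}\big(\int_{n^{-2}}^1\Omega(\theta S)\,d\theta\big)S^{1/2}$. Then $\tilde\Gamma-\Gamma$ has trace norm at most $\varepsilon=Cd^{3/2}\log^2n/\sqrt{n\delta}$.*

*(b) For i.i.d. inputs, let $p_u$ be the projection of $f(u+\bar S^{1/2}\,\cdot)$ on polynomials of degree at most $m$, and let $\Gamma=\mathbb E[\mathbf 1_Q(U)\nabla p_U(Z)\nabla p_U(Z)^\top]$. Then*
$$\tfrac12(\Gamma+\rho I)\preceq\tilde\Gamma\preceq\tfrac32(\Gamma+\rho I).$$

Apply Lemma 6 to $W^*$, and drop the index $t$ that it provides. Then $S^*\preceq2S$, $J(W)\le N(W^\circ)$, there are $k\le\log n$ active directions, and
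$$\operatorname{tr}(SG_t)\le C\log n\cdot\operatorname{tr}(S^*G_t). \tag{7}$$
The index $t$ depends only on the first third of the sample, so Lemma 11 applies to it. In view of (6), it remains to bound $B(\bar S)$.

*Paired inputs.* Since $N(W^*)\le n$, we have $n^{-2}S\preceq S^*$. By (3) and Lemma 3,
$$\operatorname{tr}(SG_t)\ge B(S)-B(S^*)-\varepsilon,\qquad\operatorname{tr}(S^*G_t)\le2B(S^*)+2\varepsilon.$$
With (7), this gives $B(\bar S)\le2B(S)\le C\log n\,(B(S^*)+\varepsilon)$. Lemma 10 completes the proof of (a).

*I.i.d. inputs.* Let $V_f=\sum_{j=1}^me_j(\bar S)$. Since $\mathbb P(U\notin Q)\le k/n$ and $0\le f\le1$,
$$\operatorname{tr}(SG_t)\ge\tfrac12\operatorname{tr}\tilde\Gamma\ge\tfrac14\operatorname{tr}\Gamma\ge\tfrac14(V_f-k/n).$$
Put $D=\frac12\bar S^{-1/2}S^*\bar S^{-1/2}\preceq I$. For $1\le|\alpha|\le m$,
$$\sum_i\alpha_iD_i\le m\max_{i:\alpha_i>0}D_i\le m\Big(1-\prod_i(1-D_i)^{\alpha_i}\Big).$$
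So (2), applied at $\bar S$, gives $\operatorname{tr}(D\Gamma)\le mB(S^*/2)\le mB(S^*)$. Therefore
$$\operatorname{tr}(S^*G_t)=2\operatorname{tr}(D\tilde\Gamma)\le3mB(S^*)+3d\rho,$$
and (7) yields
$$V_f\le C\log n\,\big(mB(S^*)+d\rho\big)+k/n. \tag{8}$$

Now let $g\in\mathcal H_\Lambda$. By (3) and $m\ge2\Lambda$,
$$\tfrac12B_g(\bar S)\ge B_g(\bar S/\Lambda)\ge(1-e^{-2})\big(B_g(\bar S)-V_g\big),$$
so $V_g\ge0.4\,B_g(\bar S)$. Both $\sqrt B$ and $\sqrt V$ are seminorms bounded by the $L_2$ norm. Hence
$$B_f(\bar S)\le5V_g+2\|f-g\|^2\le10V_f+12\|f-g\|^2.$$
Insert (8), Lemma 10 and the value of $\rho$ to obtain (b). ■

## 5. Unknown Densities and Smoother Functions

The bias $B$ is a first-order quantity, and Section 4 uses the law of $X$. In fixed dimension, Lemma 6 removes both restrictions.

Let $X$ have an unknown density between $1/b$ and $b$ on the torus $[0,1)^d$, and let $Y\in[0,1]$. In this section norms are taken under Lebesgue measure, and $g[\xi]$, $\xi\in\mathbb Z^d$, are Fourier coefficients. Define
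$$H_g(S)=\sum_{\xi^\top S\xi>1}|g[\xi]|^2.$$
A convolution kernel whose Fourier transform has modulus at most $1/2$ outside this ellipsoid has squared bias at least $H_g(S)/4$. So $H$ is a benchmark for kernels of every order. Let $\mathcal H'_\Lambda$ be defined as in Definition 7, with $H$ in place of $B$.

Put $a=12(2+d)$ and $A=a\Lambda^j$, for an integer $j=j(d,b)$ chosen below. A pass at bandwidth $S$ takes $n_0\asymp n/\log n$ fresh i.i.d. samples. It computes the least-squares fit $\tilde f$ with frequencies in $\{\xi^\top S\xi\le A\}$, and returns
$$G=\sum_{\xi^\top S\xi>a}|\tilde f[\xi]|^2\frac{\xi\xi^\top}{\xi^\top S\xi}.$$
This is the gradient outer product of a filtered version of $\tilde f$. We run (4) for $t\le T$, and stop early if the number $F$ of frequencies exceeds $c_bn\delta/\log^2n$, for a small constant $c_b$. We then clip the fits to $[0,1]$ and select one on held-out data. For fixed $d$ this takes $O(n^3)$ operations.

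**Theorem 13** *With probability at least $1-\delta$,*
$$\|\hat f-f\|^2\le C\inf_{g\in\mathcal H'_\Lambda,\;W\succeq0}\Big\{\|f-g\|^2+H_g(S)+\frac{N(W)\log^2n}{n\delta}\Big\},$$
*where $C$ depends only on $d$, $b$ and, polynomially, on $\Lambda$.*

**Proof** Fix $g$ and $W^*$ attaining the infimum within a factor 2. The unit cubes centered at the frequencies of a pass lie in $\{|S^{1/2}\xi|\le\sqrt A+\sqrt d\}$. So $F\le CN(W_t)\le C\sqrt e\,N(W^*)$ as long as $\operatorname{tr}(S^*W_t)\le1$. Unless the claimed bound is trivial, the procedure therefore reaches the pass $t$ of Lemma 6.

We first bound the error of each fit. Let $\phi$ be the vector of basis functions of the fitted space, orthonormal under the law of $X$, and let $\Pi$ be the corresponding projection. Then $|\phi(x)|^2\le bF$. By the matrix Chernoff bound (Tropp, 2012), the empirical Gram matrix is at least $I/2$, except with probability $Fe^{-n_0/(8bF)}$. On that event, the coefficient vector of $\tilde f-\Pi f$ has norm at most twice that of the empirical mean of $(Y-\Pi f(X))\phi(X)$. This mean is centered and has second moment at most $bF/n_0$. Markov's inequality and a union bound show that, with probability $1-2\delta/3$, every pass satisfies
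$$\|\tilde f-g\|^2\le C_1\Big(H_g(S/A)+\|f-g\|^2+\frac{F\log^2n}{n\delta}\Big),\qquad C_1=C_1(b). \tag{9}$$

At pass $t$ we have $S^*\preceq2S$. For each frequency appearing in $G$, the ratio $\xi^\top S^*\xi/\xi^\top S\xi$ is at most 2, and it is at most $1/a$ if $\xi^\top S^*\xi\le1$. Thus
$$\operatorname{tr}(S^*G)\le\operatorname{tr}(SG)/a+2H_{\tilde f}(S^*).$$
By (5), $\operatorname{tr}(SG)\le(a/2)\operatorname{tr}(S^*G)$. Since $\operatorname{tr}(SG)=H_{\tilde f}(S/a)$, we obtain $H_{\tilde f}(S/a)\le2aH_{\tilde f}(S^*)$.

Now $\sqrt H$ is a seminorm bounded by the $L_2$ norm, and $g\in\mathcal H'_\Lambda$. Hence
$$H_g(S/A)\le2^{-j}H_g(S/a)\le2^{-j}C_2\big(H_g(S^*)+\|\tilde f-g\|^2\big),\qquad C_2=C_2(d).$$
Choose $j$ with $2^j\ge2C_1C_2$, insert this in (9), and absorb $\|\tilde f-g\|^2$ into the left side. Clipping does not increase the error, and (6), applied under the law of $X$, finishes the proof. ■

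We apply this to anisotropic smoothness along unknown axes. For an orthonormal basis $(v_i)$ and $\beta_1,\dots,\beta_d>0$, let $\mathcal B$ be the Nikol'skii space with squared norm
$$\|g\|^2+\max_i\sup_{R\ge1}R^{2\beta_i}\sum_{|v_i^\top\xi|>R}|g[\xi]|^2,\qquad\text{and put}\quad\frac1\beta=\sum_i\frac1{\beta_i}.$$

**Corollary 14** *There is an open dense subset of $\mathcal B$ with the following property. For every regression function $f$ in it and every large enough $\Lambda$, with probability $1-\delta$,*
$$\|\hat f-f\|^2\le C\big(\log^2n/(n\delta)\big)^{2\beta/(2\beta+1)},$$
*where $C$ does not depend on $n$ or $\delta$.*

**Proof** Let $\sigma_i=|S^{1/2}v_i|\le1$. If $\xi^\top S\xi>1$, then $|v_i^\top\xi|>1/(d\sigma_i)$ for some $i$. So $H_f(S)\le C\sum_i\sigma_i^{2\beta_i}$ for every $f\in\mathcal B$.

Let $\xi_{il}$ be a lattice point nearest to $2^lv_i$, for $l\ge l_0$, where $2^{l_0}\ge4\sqrt d$. Consider the functions with $\inf_{i,l}2^{l\beta_i}|f[\xi_{il}]|>0$. They form an open set, because $2^{l\beta_i}|f[\xi_{il}]|$ is bounded by a multiple of the norm. They form a dense set, because increasing each modulus $|f[\pm\xi_{il}]|$ by $\epsilon2^{-l\beta_i}$ changes $f$ by $O(\epsilon)$ in norm.

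For such an $f$, the least $l\ge l_0$ with $2^l\sigma_i>1+\sqrt d$ shows that $H_f(S)\ge c\,\sigma_i^{2\beta_i}$. Thus $H_f(S)\asymp\sum_i\sigma_i^{2\beta_i}$, and $f\in\mathcal H'_\Lambda$ for large $\Lambda$.

In Theorem 13 take $g=f$ and $S$ diagonal in $(v_i)$ with $\sigma_i^{2\beta_i}=\tau$. Then $N(W)=\tau^{-1/(2\beta)}$. Optimize over $\tau\le1$. ■

Up to logarithms, this is the classical anisotropic rate for known axes (Nussbaum, 1983). The procedure knows neither the axes nor the $\beta_i$. Taking $\Lambda=\log n$ also removes the need to know $\Lambda$, for large $n$, at a further polylogarithmic cost.

## 6. Discussion

### 6.1 The choice of power

Iteration (1) uses squared gradient norms. For the tradeoff $B+N/n$, no other power has the same guarantee. Consider $W_{t+1}=G(S_t)^p/\tau$ from $W_0=0$, with $X\sim\mathcal N(0,I_2)$ and $f(x)=\cos x_1+a\cos x_2$, where $0<a\le1$.

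By symmetry the iterates are diagonal. Since $G(I)\preceq G(S)\preceq G_0$, we have $G(S)\asymp\operatorname{diag}(1,a^2)$ for all $S$, so $W_t\asymp\tau^{-1}\operatorname{diag}(1,a^{2p})$ for $t\ge1$. For large $n$, the best $\tau$ then gives
$$B+N/n\asymp\sqrt{(a^p+a^{2-p})/n}.$$
Relative to $p=1$ this loses a factor $a^{-|p-1|/2}$, which is unbounded as $a\to0$. Squared weights also did better than unsquared ones in most experiments of Kpotufe et al.

### 6.2 Final Remarks and Future Directions

Kpotufe et al. observed that a fixed metric should not change the exponent of the convergence rate. Corollary 14 is consistent with this. The iterated metric improves the exponent because its condition number grows with $n$. For binary labels, our bounds transfer to the plug-in classifier, whose excess error is at most $2\,\mathbb E|\hat f(X)-f(X)|$.

The results have limits. Theorem 5 concerns the exact iteration, while the finite-sample procedures damp the update and use fresh data at each pass. Theorem 9 needs Gaussian inputs, and its exponent of $d$ is not optimized. The constant in Theorem 13 grows at least exponentially with $d$. It remains open whether an unknown input distribution can be handled at a cost polynomial in $d$, and whether one sample can be reused across all passes.

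## Appendix A. Properties of the bias

**Proof [Lemma 2]** Write $Z=(I-D)^{1/2}Z_1+D^{1/2}Z_2$ and $S'=S^{1/2}DS^{1/2}$. The vector $U+S^{1/2}(I-D)^{1/2}Z_1$ has the law of $U_{S'}$, and the remainder $S^{1/2}D^{1/2}Z_2$ is an independent $\mathcal N(0,S')$ vector. So $B(S')=\mathbb E\operatorname{Var}(f_U(Z)\mid U,Z_1)$. Since
$$\mathbb E[h_\alpha(Z)\mid Z_1]=\prod_i(1-D_i)^{\alpha_i/2}\,h_\alpha(Z_1),$$
this gives (2). Every $0\prec S'\preceq S$ arises in this way, so $B$ is monotone.

The choice $D=\theta I$ gives the first equality in (3). For polynomial $f_U$, the vector $S^{1/2}\nabla f_{\theta S}(U_{\theta S})$ equals $\mathbb E[\nabla f_U(Z)\mid U,Z_1]$. The gradient of the degree-$j$ part of $f_U$ has degree $j-1$ and $j$ times its squared norm. Therefore
$$\operatorname{tr}(S\,\Omega(\theta S))=\sum_{j\ge1}j(1-\theta)^{j-1}e_j(S).$$
This extends to all $f$ by density. Integrating gives the second equality in (3). The remaining claims follow from the first. ■

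**Proof [Lemma 8]** Let $G_0=\mathbb E\nabla g\nabla g^\top$, and suppose that $G(I)\succeq cG_0$. The Poincaré inequality and Lemma 3 give
$$B_g(S/\Lambda)\le\frac{\operatorname{tr}(SG_0)}\Lambda\le\frac{\operatorname{tr}(SG(I))}{c\Lambda}\le\frac{B_g(S)}{c\Lambda},$$
so $g\in\mathcal H_{2/c}$.

Let $q_j$ be the squared norm of the degree-$j$ part of $\partial_vg$. Then $v^\top G_0v=\sum_jq_j$ and $v^\top G(I)v=\sum_jq_j/(j+1)$. In case (a), $\sum_jjq_j\le K\sum_jq_j$, and Jensen's inequality gives $c=1/(1+K)$. In case (b), the two $k\times k$ matrices for $g_0$ have the same null space, so some $c>0$ works for $g_0$. The matrices for $g$ are obtained by conjugating with $A$, so the same $c$ works for $g$. ■

## Appendix B. Estimation lemmas

**Proof [Lemma 11]** Let $\varphi$ have Hermite coefficients $\lambda_\alpha f[\alpha]$, where $\lambda_\alpha=\prod_i(1-s_i)^{\alpha_i}$. It depends only on the active coordinates. By (2), $B(\bar S)=\sum_\alpha(1-\lambda_\alpha)f[\alpha]^2$. For $\lambda_\alpha>0$ we have $\sum_i\alpha_is_i\le\log(1/\lambda_\alpha)$, and $\lambda^2\log(1/\lambda)\le1-\lambda$. Hence
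$$\|f-\varphi\|^2\le B(\bar S),\qquad\sum_is_i\|\partial_i\varphi\|^2\le B(\bar S).$$
A log-concave density on an interval of length $L$ has Poincaré constant at most $L^2/\pi^2$ (Payne and Weinberger, 1960). Tensorizing, the average variance of $\varphi$ within the inner cells is at most $B(\bar S)$. The outer cell has mass at most $k/n$. So the function $\bar f$ of cell means satisfies $\|f-\bar f\|^2\le4B(\bar S)+k/n$.

Suppose the regressor uses $n'$ samples. A cell of mass $p$ receiving $K$ of them contributes at most
$$p\,\mathbb E\big[\mathbf 1_{K>0}/(4K)+\mathbf 1_{K=0}\big]\le2/n'$$
to the expected squared distance between the regressor and $\bar f$. Sum over the cells, then apply Markov's inequality and Pythagoras' theorem. ■

**Proof [Lemma 12]** Condition on the earlier passes. It suffices to bound the failure probability of one pass by $\delta/(3(T+1))$.

(a) Given $\theta$ and $U$, the vector $YZ$ has mean $(\theta S)^{1/2}\nabla f_{\theta S}(U)$. The density of $\theta$ is $1/(2\theta\log n)$. So the average has mean $\Gamma$, and its mean squared Frobenius error is at most $4d^2\log^2n/n_0$. Projection on the positive semidefinite cone does not increase this error. The trace norm is at most $\sqrt d$ times the Frobenius norm. Apply Markov's inequality.

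(b) For a unit vector $v$, define an element of $L_2(U,Z)$ by
$$\zeta_v(x)=\mathbf 1_Q(U)\,\ell(x,U)\sum_{|\alpha|\le m}h_\alpha\big(\bar S^{-1/2}(x-U)\big)\,\partial_vh_\alpha(Z).$$
For any $\psi\in L_2$, the element $\mathbb E[\psi(X)\zeta_v(X)]$ is $\mathbf 1_Q$ times the $v$-derivative of the local degree-$m$ projection of $\psi$. Its squared norm is at most $m\|\psi\|^2$. By duality, the operator $\mathbb E[\zeta_v(X)\otimes\zeta_v(X)]$ has norm at most $m$.

To bound its trace, note that
$$\sup_x\ell(x,u)=\prod_{i\text{ active}}s_i^{-1/2}e^{u_i^2/(2(1-s_i))},\qquad\text{so}\qquad\mathbb E\big[\mathbf 1_Q(U)\sup_x\ell(x,U)\big]\le J(W).$$
The trace is therefore at most $J(W)\sum_{|\alpha|\le m}\|\partial_vh_\alpha\|^2\le m(d+1)^{m-1}J(W)$.

Before symmetrization, $v^\top\hat\Gamma w$ is the inner product of two independent empirical means, of $Y\zeta_v(X)$ and of $Y\zeta_w(X)$. Its expectation is $v^\top\Gamma w$. Its error is a sum of three uncorrelated terms, which gives
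$$\operatorname{Var}(v^\top\hat\Gamma w)\le\frac{m(v^\top\Gamma v+w^\top\Gamma w)}{n_0}+\frac{m^2(d+1)^{m-1}J(W)}{n_0^2}.$$
Symmetrization preserves this bound.

Let $\Delta=(\Gamma+\rho I)^{-1/2}(\hat\Gamma-\Gamma)(\Gamma+\rho I)^{-1/2}$ and $q=n_0d\rho$. Summing over an eigenbasis of $\Gamma$,
$$\mathbb E\|\Delta\|_F^2\le\frac{2md^3}q+\frac{m^2d^4(d+1)^{m-1}J(W)}{q^2}.$$
Since $q\ge c\,C_m(J(W)+d^{m+3})\log n/\delta$, the right side is at most $\delta/(12(T+1))$ when $C_m$ is large. Markov's inequality gives $\|\Delta\|_{\rm op}\le1/2$ with the required probability. On that event $\hat\Gamma+\rho I$ is positive definite, equals $\tilde\Gamma$, and satisfies the stated bounds. ■
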